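\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Cond}{Condition}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Zd}{{\mathbb Z^d}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\calN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}

\title{A necessary and sufficient condition for the asymptotic normality of kernel density estimators for linear random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
We determine when the kernel density estimator of a linear random field obeys the same central limit theorem as for independent data. The field need not be causal, its coefficients are only square summable, and it is observed on arbitrary finite sets $\Lambda_n$. Suppose that the innovations have four moments and a mildly regular density. Then the central limit theorem holds at every point if and only if
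$b_n|\Lambda_n|^{-1}\sum_{i,j\in\Lambda_n}(r_{i-j}+r_{i-j}^2)\to0$,
where $b_n$ is the bandwidth and $r$ is the correlation function. In particular, it holds for all sets and all admissible bandwidths if and only if the spectral density is bounded. No moment of order below four suffices in general, but two moments suffice if the coefficients are absolutely summable or nonnegative. We also describe the estimator when the criterion fails. The proof rests on a moment inequality for sums over well separated sites.
\end{abstract}

\section{Introduction}

Consider a linear random field
\begin{equation}\label{eq:X}
X_i=\sum_{k\in\Zd}a_k\eps_{i-k},\qquad i\in\Zd,
\end{equation}
where $d\ge1$, the innovations $\eps_i$ are i.i.d.\ with mean zero and variance one, and $\sum_ka_k^2=1$. Write $r_j=\E X_0X_j$, and let $p$ be the density of $X_0$. The field is observed on a finite set $\Lambda_n\subset\Zd$ with $N_n$ elements, and $p$ is estimated by
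\[
f_n(x)=\frac1{N_nb_n}\sum_{i\in\Lambda_n}K\Big(\frac{x-X_i}{b_n}\Big),\qquad x\in\R.
\]
The kernel $K$ is any bounded integrable function with $\int K=1$. The bandwidths $b_n\in(0,1]$ always satisfy the minimal condition
\begin{equation}\label{eq:bn}
b_n\to0\qquad\text{and}\qquad N_nb_n\to\infty .
\end{equation}
The estimator goes back to Rosenblatt~\cite{Ro} and Parzen~\cite{Pa}. For independent data with a bounded continuous density,
\begin{equation}\label{eq:AN}
W_n(x):=(N_nb_n)^{1/2}\big(f_n(x)-\E f_n(x)\big)\Rightarrow\calN(0,\sigma_x^2),\qquad\sigma_x^2=p(x)\int K^2 .
\end{equation}
We ask for which coefficients, sets and bandwidths \eqref{eq:AN} remains true.

For $d=1$ and causal coefficients, Wu and Mielniczuk~\cite{WM} proved \eqref{eq:AN} under \eqref{eq:bn} and $\sum|a_k|<\infty$, for innovations with a Lipschitz density. They also showed that under long memory the limit changes with the size of the bandwidth; see Cs\"org\H o and Mielniczuk~\cite{CM} for earlier work on long memory. Their argument is a martingale decomposition, and it uses causality.

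For $d\ge2$, mixing fields were treated by Tran~\cite{Tr} and El Machkouri~\cite{EM1}, and linear fields by Hallin, Lu and Tran~\cite{HLT}. El Machkouri~\cite{EM2} studied functions of i.i.d.\ fields, with arbitrary sets and bandwidths. For linear fields his theorem requires $\sum|k|^{5d/2}|a_k|<\infty$. Wang and Woodroofe~\cite{WW}, whose paper is our starting point, allow slower decay. They assume that the field is causal ($a_k=0$ unless all coordinates of $k$ are nonnegative), that $\Lambda_n$ is a cube and that the innovations have more than two moments, and they restrict the bandwidth beyond \eqref{eq:bn}. They left two questions open: whether $\sum|a_k|<\infty$ suffices when $d\ge2$, and what happens under long-range dependence.

We answer the first question affirmatively, and treat both within one result (Theorem~\ref{thm:1}). Put
\begin{equation}\label{eq:kappa}
V_n=\sum_{i,j\in\Lambda_n}\big(r_{i-j}+r_{i-j}^2\big),\qquad\kappa_n=\frac{b_nV_n}{N_n}.
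\end{equation}
Suppose that the innovation density is mildly regular, and that $\E\eps_0^4<\infty$, or $\sum|a_k|<\infty$, or all $a_k\ge0$. Then
\[
\text{\eqref{eq:AN} holds for every $x$}\quad\Longleftrightarrow\quad\kappa_n\to0 .
\]
Causality is not assumed, and $\Lambda_n$ may have any shape. Theorem~\ref{thm:1} contains the main theorem of~\cite{WW}. Theorem~\ref{thm:2} identifies the additional term in $W_n(x)$ when $\kappa_n\not\to0$. To our knowledge the criterion is new even for causal processes on $\mathbb Z$.

The two parts of $V_n$ have appeared before. For $d=1$ they occur in expansions of the mean integrated squared error, the first in Hall and Hart~\cite{HH} and the second in Ould Haye and Philippe~\cite{OP}. They correspond to the first two terms in the expansion of Ho and Hsing~\cite{HoHs} for the empirical process of a long memory moving average. For the first term in the case of fields, see Doukhan, Lang and Surgailis~\cite{DLS}.

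Since our coefficients may decay arbitrarily slowly in $\ell^2$, we do not use the $m$-dependent approximation of~\cite{EM2,WW}. We use moments instead. Hermite polynomials of the statistic are approximated by sums of products over well separated sites (Theorem~\ref{thm:sep}). The main step is a bound on the expectations of these sums which involves only the $L^1$ norm of the rescaled kernel (Lemma~\ref{lem:key}).

Section~\ref{sec:main} states the assumptions and results, and Section~\ref{sec:ex} gives examples and comparisons. Section~\ref{sec:sep} proves the limit theorem for separated sums, and Section~\ref{sec:AN} deduces the main results from it. The lemmas are proved in Section~\ref{sec:proofs}.

\section{Assumptions and the main results}\label{sec:main}

Write $|i|$ for the maximum norm on $\Zd$. Sites $i_1,\dots,i_k$ are \emph{$m$-separated} if $|i_l-i_{l'}|>m$ whenever $l\ne l'$. Let $\varphi(t)=\E e^{\ii tX_0}$. We begin with the regularity of the innovations.

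\begin{Cond}\label{cond:1}
The variable $\eps_0$ has a bounded density $p_\eps$, and for some $\delta\in(0,1]$ and $c_0<\infty$,
\begin{equation}\label{eq:mod}
\int|p_\eps(z+u)-p_\eps(z)|\dd z\le c_0|u|^\delta,\qquad u\in\R.
\end{equation}
If only one $a_k$ is nonzero, then $p_\eps$ is also continuous.
\end{Cond}

Every density of bounded variation, such as the uniform density, satisfies \eqref{eq:mod}.

\begin{Lem}\label{lem:dens}
A Lipschitz density $p_\eps$ satisfies Condition~\ref{cond:1}. Condition~\ref{cond:1} has the following consequences.
\begin{itemize}
\item[(i)] The density $p$ is bounded and continuous. If infinitely many $a_k$ are nonzero, then $\varphi$ decays faster than every power, so $p$ is infinitely differentiable.
\item[(ii)] For each $j\ne0$, the pair $(X_0,X_j)$ has a bounded density. For each $k$ there is $m$ such that the densities of $(X_{i_1},\dots,X_{i_k})$ are bounded uniformly over $m$-separated sites.
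\end{itemize}
\end{Lem}

The second condition limits the nonlinear effect of a single large innovation. Put $\psi(u)=\min(u^2,|u|)$ and
\[
\theta_s(z)=\sum_{i\in\Lambda_n}\psi(a_{i-s}z),\qquad\Theta_n=\sum_{s\in\Zd}\E\,\theta_s(\eps_0)^2 .
\]

\begin{Cond}\label{cond:2}
$\Theta_n=o(N_n/b_n+V_n)$.
\end{Cond}

For comparison with~\cite{WW}, recall their quantities
\[
A_k=\Big(\sum_{i\ge k}a_i^2\Big)^{1/2},\qquad\Delta_n=\sum_{k\in\{1,\dots,n\}^d}\frac{A_{k-(1,\dots,1)}}{(k_1\cdots k_d)^{1/2}},
\]
where $i\ge k$ is meant coordinatewise.

\begin{Lem}\label{lem:cond2}
Condition~\ref{cond:2} holds for all $\Lambda_n$ and $b_n$ in each of the following cases:
\begin{itemize}
\item[(a)] $\E|\eps_0|^\alpha<\infty$ and $\sum|a_k|^{\alpha/2}<\infty$ for some $\alpha\in[2,4]$;
\item[(b)] $a_k\ge0$ for all $k$.
\end{itemize}
Moreover, if the field is causal, $\Lambda_n=\{1,\dots,n\}^d$ and $b_n^{1/2}\Delta_n\to0$, then Condition~\ref{cond:2} holds and $\kappa_n\to0$.
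\end{Lem}

In (a), the case $\alpha=4$ asks nothing of the coefficients, and the case $\alpha=2$ asks nothing of the innovations.

\begin{Thm}\label{thm:1}
Assume Conditions~\ref{cond:1} and~\ref{cond:2}. Then \eqref{eq:AN} holds for every $x\in\R$ if and only if $\kappa_n\to0$. More precisely:
\begin{itemize}
\item[(i)] If $\kappa_n\to0$ and $x_1,\dots,x_L$ are distinct, then $W_n(x_1),\dots,W_n(x_L)$ converge jointly to independent centered normal variables with variances $\sigma_{x_1}^2,\dots,\sigma_{x_L}^2$.
\item[(ii)] If $\kappa_n\not\to0$, then $p$ is infinitely differentiable, and \eqref{eq:AN} fails at every point of the nonempty set $\{x:p'(x)p''(x)\ne0\}$.
\end{itemize}
\end{Thm}

To describe the second case, put $\bar a_s=\sum_{i\in\Lambda_n}a_{i-s}$ and $\bar a_{s,s'}=\sum_{i\in\Lambda_n}a_{i-s}a_{i-s'}$. Define
\begin{gather*}
S_n=\sum_{i\in\Lambda_n}X_i=\sum_s\bar a_s\eps_s,\qquad Q_n=\frac12\sum_{s\ne s'}\bar a_{s,s'}\eps_s\eps_{s'},\\
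R_n(x)=(b_n/N_n)^{1/2}\big(-p'(x)S_n+p''(x)Q_n\big).
\end{gather*}

\begin{Thm}\label{thm:2}
Assume Conditions~\ref{cond:1} and~\ref{cond:2}, and let infinitely many $a_k$ be nonzero. Fix $x\in\R$.
\begin{itemize}
\item[(i)] If $\kappa_n$ is bounded, then $W_n(x)-R_n(x)\Rightarrow\calN(0,\sigma_x^2)$. The pairs $(W_n(x)-R_n(x),R_n(x))$ are tight, and each of their subsequential limits has independent coordinates.
\item[(ii)] If $\kappa_n\to\infty$, then $\|W_n(x)-R_n(x)\|_2=o(\kappa_n^{1/2})$.
\end{itemize}
\end{Thm}

\begin{Rem}
Condition 1 of~\cite{WW}, applied to the first truncation of the field, says that $a_0\eps_0$ has a Lipschitz density. It therefore implies our Condition~\ref{cond:1}. Condition 2 of~\cite{WW} consists of four limits, the first being $b_n^{1/2}\Delta_n\to0$. By Lemma~\ref{lem:cond2}, that limit alone gives \eqref{eq:AN}. Thus Theorem 1 of~\cite{WW} is a special case of Theorem~\ref{thm:1}. It remains true without the other three limits, without the moment of order above two, and without continuity of $K$.
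\end{Rem}

We often write $\Lambda,N,b,V,\Theta$ without the index $n$. Constants $C$ may depend on the model, the kernel and fixed parameters such as the order of a moment. They never depend on $n$, on sites or on frequencies.

\section{Examples and discussions}\label{sec:ex}

We first characterize the fields for which no restriction beyond \eqref{eq:bn} is needed. The spectral density is, up to a constant factor, $|\hat a(\omega)|^2$, where $\hat a(\omega)=\sum_ka_ke^{\ii k\cdot\omega}$.

\begin{Coro}\label{cor}
Assume Condition~\ref{cond:1}, and either (a) or (b) of Lemma~\ref{lem:cond2}.
\begin{itemize}
\item[(i)] The convergence \eqref{eq:AN} holds for all $x$, $\Lambda_n$ and $b_n$ if and only if the spectral density is essentially bounded. In particular it holds if $\sum|a_k|<\infty$.
\item[(ii)] For $\Lambda_n=\{1,\dots,n\}^d$, it holds for all $x$ and $b_n$ if and only if $\Var S_n=O(n^d)$ and $\sum_jr_j^2<\infty$.
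\end{itemize}
\end{Coro}

\begin{proof}
Fix sets with $N_n\to\infty$. If $V_n/N_n$ is bounded, then $\kappa_n\to0$ for every bandwidth. Otherwise take $b_n=N_n/V_n$ along a subsequence on which $V_n/N_n\to\infty$, and $b_n=N_n^{-1/2}$ elsewhere. Since $r_j\to0$ as $|j|\to\infty$, we have $V_n=o(N_n^2)$. So \eqref{eq:bn} holds, while $\kappa_n\not\to0$. Hence \eqref{eq:AN} holds for all $x$ and $b_n$ exactly when $V_n=O(N_n)$, which gives (ii).

For (i), it remains to show that $\sup_\Lambda V/N<\infty$ exactly when $\hat a$ is bounded. If $|\hat a|^2\le M$, the eigenvalues of $(r_{i-j})_{i,j\in\Lambda}$ lie in $[0,M]$ and have sum $N$, so $V\le2MN$. Conversely, suppose that $V\le MN$ for every $\Lambda$. By convexity, $\|\sum_{j\in\Lambda}w_jX_j\|_2^2\le MN$ for all weights $w_j\in[0,1]$. Splitting real and imaginary parts by sign gives $\|\sum_{j\in\Lambda}e^{\ii j\cdot\omega}X_j\|_2^2\le16MN$. For cubes, this bounds the Fej\'er means of $|\hat a|^2$ by $16M$. They converge to $|\hat a|^2$ in $L^1$.
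\end{proof}

\begin{Example}
Let $|a_k|\le C(1+|k|)^{-\beta}$ and $\Lambda_n=\{1,\dots,n\}^d$. Hallin, Lu and Tran~\cite{HLT} need $\beta>\max(d+3,2d+1/2)$ and a restriction on the bandwidth. The condition of El Machkouri~\cite{EM2} holds for $\beta>7d/2$. For causal fields and $b_n=n^{-\gamma}$, Wang and Woodroofe~\cite{WW} need $\beta>3d/2$ and $\gamma<d(2\beta-d)/(2\beta+d)$. Under Condition~\ref{cond:1}, Corollary~\ref{cor} gives \eqref{eq:AN} for every $\beta>d$ and every bandwidth.

Now let $a_k\asymp(1+|k|)^{-\beta}$ be positive, with $d/2<\beta\le d$. For large $|j|$ we have $r_j\asymp|j|^{d-2\beta}$ if $\beta<d$, and $r_j\asymp|j|^{-d}\log|j|$ if $\beta=d$. So, with two moments only, \eqref{eq:AN} holds for all $x$ if and only if
\[
b_nn^{2(d-\beta)}\to0\quad(\beta<d),\qquad\qquad b_n\log^2n\to0\quad(\beta=d).
\]
Here $\Var Q_n=o(\Var S_n)$. Also $S_n/\|S_n\|_2\Rightarrow\calN(0,1)$ by Lindeberg's theorem, since $\bar a_s^2\le N=o(\Var S_n)$. Theorem~\ref{thm:2} therefore gives the other regimes:
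\begin{align*}
W_n(x)&\Rightarrow\calN\big(0,\sigma_x^2+\kappa\,p'(x)^2\big)&&\text{if }\kappa_n\to\kappa<\infty,\\
\kappa_n^{-1/2}W_n(x)&\Rightarrow\calN\big(0,p'(x)^2\big)&&\text{if }\kappa_n\to\infty .
\end{align*}
\end{Example}

\begin{Example}
The squared correlations in \eqref{eq:kappa} cannot be omitted. Assume Condition~\ref{cond:1} and $\E\eps_0^4<\infty$. Take $d=1$, $\Lambda_n=\{1,\dots,n\}$ and causal coefficients $a_k=c(-1)^k(k+1)^{-\beta}$ with $1/2<\beta<1$. This is cyclical long memory, as in~\cite{OP}. The signs alternate, so $\Var S_n=O(n)$, whereas $|r_j|\asymp|j|^{1-2\beta}$. Every bandwidth is allowed if $\beta>3/4$. The exact condition is $b_n\log n\to0$ if $\beta=3/4$, and $b_nn^{3-4\beta}\to0$ if $\beta<3/4$.
\end{Example}

\begin{Example}\label{ex:four}
The fourth moment cannot be replaced by a moment of any order $\alpha<4$. We construct a causal process with a Lipschitz innovation density, $\E|\eps_0|^\alpha<\infty$ and a bounded spectral density, for which $W_n(x)$ is not even tight. The cause is one large innovation, as in the stable limit theorem of Surgailis~\cite{Su}.

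Fix $\gamma\in(\max(\alpha,2),4)$ and let $p_\eps(z)=c_1(c_2+|z|)^{-1-\gamma}$, normalized to have variance one. Put $\ell_n=2^{10^n}$ and $I_n=\{\ell_n,\dots,2\ell_n-1\}$. Let $a_k=\pm cn^{-2}\ell_n^{-1/2}$ for $k\in I_n$, and $a_k=0$ outside these blocks. In each block use the Rudin--Shapiro signs~\cite{Ru}, for which $|\sum_{k\in I_n}\pm e^{\ii k\omega}|\le(2\ell_n)^{1/2}$. Then $\hat a$ is bounded. Take
\[
u_n=n^3\ell_n^{1/2},\qquad N=2\lceil u_n^\gamma\rceil,\qquad\Lambda=\{1,\dots,N\},\qquad b=1/n .
\]
For large $n$ we have $4\ell_n\le N<\ell_{n+1}$. Let $K\ge0$ have compact support, let $p(x)>0$, and put $K_i=b^{-1}K((x-X_i)/b)$.

Choose $s$ uniformly in $\{1,\dots,N/2\}$, and replace $\eps_s$ by an independent innovation conditioned to exceed $u_n$. Mark the resulting quantities by a star. The new innovation sequence has density
\[
\frac{2}{N\,\Pb(\eps_0>u_n)}\sum_{j=1}^{N/2}\ind\{\eps_j>u_n\}
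\]
with respect to the old one, and this density is bounded in $L^2$. If $W_n(x)$ were tight, then so would be $W_n^*(x)$, and hence $W_n(x)-W_n^*(x)=(b/N)^{1/2}\sum_{i\in\Lambda}(K_i-K_i^*)$.

Outside $s+I_n$ at most $2\ell_{n-1}$ terms change, and they contribute $O(n\ell_{n-1})=o(\ell_n)$ to the sum. For $i\in s+I_n$ the new innovation contributes at least $cn$ in absolute value to $X_i^*$. So $\Pb(K_i^*\ne0)=O(n^{-2})$ by Chebyshev's inequality, and $\E\sum_{s+I_n}K_i^*=O(\ell_n/n)$. Finally, $\sum_{s+I_n}K_i$ has mean $(p(x)+o(1))\ell_n$, and second moment $O(\ell_n^2)$ by Lemma~\ref{lem:dens}(ii). By the Paley--Zygmund inequality, with probability bounded away from zero,
\[
W_n(x)-W_n^*(x)\ge\tfrac14p(x)\,\ell_n(b/N)^{1/2}.
\]
The right side tends to infinity because $\gamma<4$. So $W_n(x)$ is not tight, although $\kappa_n\to0$.
\end{Example}

\begin{Rem}
Condition~\ref{cond:1} excludes discrete innovations. The theorem of~\cite{EM2} assumes regularity of the field rather than of the innovations, and it covers nonlinear fields, so it is not contained in ours. We make no general claim when Condition~\ref{cond:2} fails; Example~\ref{ex:four} shows that the criterion can then be false.
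\end{Rem}

\section{A central limit theorem via separated sums}\label{sec:sep}

For $y\in\mathbb C^\Lambda$, extended by zero outside $\Lambda$, let $|y|_q$ be the $\ell^q$ norm and put
\[
\Sigma y=\sum_iy_i,\qquad[y]=|\Sigma y|+|y|_2 .
\]
Define the symmetric multilinear form
\[
U_m(y^1,\dots,y^k)=\sum_{i_1,\dots,i_k\ m\text{-separated}}y^1_{i_1}\cdots y^k_{i_k}.
\]
Expanding $\prod_{l<l'}(1-\ind\{|i_l-i_{l'}|\le m\})$, as in the Mayer expansion, gives
\begin{equation}\label{eq:graph}
U_m(y^1,\dots,y^k)=\sum_{\mathcal G}(-1)^{e(\mathcal G)}\prod_Bc_B .
\end{equation}
Here $\mathcal G$ runs over the graphs on $\{1,\dots,k\}$, $e(\mathcal G)$ is the number of edges, and $B$ runs over the connected components. The factor $c_B$ is the sum of $\prod_{l\in B}y^l_{i_l}$ over sites with $|i_l-i_{l'}|\le m$ along each edge of $B$. An isolated vertex $l$ gives $\Sigma y^l$. In a larger component the sites have boundedly many relative positions, so H\"older's inequality gives
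\begin{equation}\label{eq:cB}
|c_B|\le C\prod_{l\in B}|y^l|_{|B|}\le C\prod_{l\in B}|y^l|_2,\qquad|B|\ge2 .
\end{equation}
In particular,
\begin{equation}\label{eq:U}
|U_m(y^1,\dots,y^k)|\le C[y^1]\cdots[y^k].
\end{equation}

The next theorem adapts the classical relation between off-diagonal sums and Hermite polynomials; see Rubin and Vitale~\cite{RV}.

\begin{Thm}\label{thm:sep}
For each $n$, let $y_n$ and $z_n$ be bounded random vectors in $\R^{\Lambda_n}$. Assume the following.
\begin{itemize}
\item[(A)] The sequences $|y_n|_2$ and $|z_n|_2$ are bounded in $L^q$ for every $q<\infty$.
\item[(B)] In probability, $|y_n|_\infty\to0$, $|z_n|_2\to0$, and $\sum_iy_{n,i}y_{n,i+j}\to\sigma^2\ind\{j=0\}$ for each $j\in\Zd$.
\item[(C)] For each $k\ge1$ there is $m$ with the following property. The expectation of $U_m(y_n,\dots,y_n,z_n,\dots,z_n)$, with $l$ copies of $y_n$ and $k-l$ copies of $z_n$, is bounded if $l=0$ and tends to zero if $1\le l\le k$.
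\end{itemize}
Then $(\Sigma y_n,\Sigma z_n)$ is tight and $\Sigma y_n\Rightarrow\calN(0,\sigma^2)$. If $(G,Z)$ is a subsequential limit with $\E e^{c|Z|}<\infty$ for some $c>0$, then $G$ and $Z$ are independent.
\end{Thm}

\begin{proof}
Let $k$ be even and $y$ real. By \eqref{eq:graph}, \eqref{eq:cB} and Young's inequality,
\[
|U_m(y,\dots,y)-(\Sigma y)^k|\le C\sum_{j=0}^{k-2}|\Sigma y|^j|y|_2^{k-j}\le\tfrac12(\Sigma y)^k+C|y|_2^k .
\]
Hence $(\Sigma y)^k\le2U_m(y,\dots,y)+C|y|_2^k$. By (A) and (C), $\Sigma y_n$ and $\Sigma z_n$ are bounded in every $L^q$. By \eqref{eq:U}, so are the forms in (C).

Apply \eqref{eq:graph} to such a form. By \eqref{eq:cB} and (B), $c_B\to0$ in probability if $|B|\ge2$ and $B$ contains a copy of $z_n$. The same holds if $|B|\ge3$ and $B$ contains only copies of $y_n$, since $|y_n|_3^3\le|y_n|_\infty|y_n|_2^2$. A component made of two copies of $y_n$ has $c_B\to\sigma^2$. So only matchings among the copies of $y_n$ survive. The form therefore differs from $\mathrm{He}_l(\Sigma y_n)(\Sigma z_n)^{k-l}$ by a term that tends to zero in probability, where
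\[
\mathrm{He}_l(u)=\sum_{0\le j\le l/2}\frac{l!}{2^jj!(l-2j)!}(-\sigma^2)^ju^{l-2j}.
\]
By uniform integrability and (C), every subsequential limit satisfies
\[
\E\,\mathrm{He}_l(G)Z^j=0,\qquad l\ge1,\ j\ge0 .
\]
The polynomials $\mathrm{He}_l$ are monic, so these identities determine all mixed moments from those of $Z$. They also hold when $G$ is replaced by an $\calN(0,\sigma^2)$ variable independent of $Z$. The conclusions follow, since a law with a finite exponential moment is determined by its moments.
\end{proof}

\section{Asymptotic normality by frequency splitting}\label{sec:AN}

We now prove Theorems~\ref{thm:1} and~\ref{thm:2}. Conditions~\ref{cond:1} and~\ref{cond:2} are in force. Until the last paragraph of this section, infinitely many $a_k$ are nonzero. Put
\[
D^2=N/b+V+\Theta,\qquad\text{so that}\qquad bD^2/N\sim1+\kappa_n\quad\text{and}\quad N+\Theta=o(D^2).
\]
Both $\sum_{i,j\in\Lambda}r_{i-j}=\sum_s\bar a_s^2$ and $\sum_{i,j\in\Lambda}r_{i-j}^2$ lie in $[0,D^2]$.

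To have high moments available, we condition on an event of probability close to one. Let
\[
\Omega_s=\{|\bar a_s\eps_s|+\theta_s(\eps_s)\le D\},\qquad\pi_s=1-\Pb(\Omega_s).
\]
Since $\bar a_s^2\le N$ and $\sum_s\bar a_s^2\le D^2$,
\[
\sum_s\pi_s\le4\E\big[\eps_0^2\ind\{|\eps_0|>D/(2\sqrt N)\}\big]+4\Theta/D^2\to0 .
\]
We take $n$ so large that this sum is at most $1/2$. Let $\Pb'$ be $\Pb$ conditioned on $\bigcap_s\Omega_s$, with expectation $\E'$ and norms $\|\cdot\|_q'$. Under $\Pb'$ the innovations are still independent. Moreover $\Pb'\le2\Pb$, and the total variation distance between $\Pb'$ and $\Pb$ tends to zero.

For a bounded integrable function $g$, write
\[
\hat g(t)=\int e^{-\ii tu}g(u)\dd u,\qquad\bar g=\big(g(X_i)-\E g(X_0)\big)_{i\in\Lambda}.
\]
The centering is always taken under $\Pb$. The following inequality is the main step.

\begin{Lem}\label{lem:key}
For each $k\ge1$ there are $m$ and $C$ with the following property. If $g_1,\dots,g_k$ are bounded and integrable, $T\ge0$, and $\hat g_1(t)=0$ for $|t|<T$, then
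\[
|\E'U_m(\bar g_1,\dots,\bar g_k)|\le\frac{CD^k}{1+T}\prod_{l=1}^k\|g_l\|_{L^1}.
\]
For $k=2$ the same bound holds with $\E$ in place of $\E'$.
\end{Lem}

For $T=0$ there is no condition on $\hat g_1$. Take $k=2$ and bound the pairs at distance at most $m$ by Cauchy--Schwarz. For real $g$ with $\hat g(t)=0$ for $|t|<T$, this gives
\begin{equation}\label{eq:var}
\E(\Sigma\bar g)^2\le CN\|g\|_{L^2}^2+\frac{CD^2}{1+T}\|g\|_{L^1}^2 .
\end{equation}

Two more lemmas deal with low frequencies. Put $Y(t)=(e^{\ii tX_j}-\varphi(t))_{j\in\Lambda}$.

\begin{Lem}\label{lem:red}
There are numbers $\eta_n\to0$ such that, for all $t\in\R$,
\[
\big\|\Sigma Y(t)-\ii t\varphi(t)S_n+t^2\varphi(t)Q_n\big\|_2\le\eta_n(1+|t|)^6D .
\]
\end{Lem}

\begin{Lem}\label{lem:poly}
For each $x$,
\[
\E R_n(x)^2=\frac bN\sum_{i,j\in\Lambda}\Big(p'(x)^2r_{i-j}+\frac12p''(x)^2r_{i-j}^2\Big)+O(b).
\]
Along any subsequence on which $\|R_n(x)\|_2$ is bounded away from zero, every weak limit $Z$ of $R_n(x)/\|R_n(x)\|_2$ has variance one and satisfies $\E e^{c|Z|}<\infty$ for some $c>0$.
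\end{Lem}

Fix distinct points $x_1,\dots,x_L$ and real numbers $c_1,\dots,c_L$. Set
\[
H(u)=b^{-1/2}\sum_{l}c_lK\Big(\frac{x_l-u}b\Big),\qquad\sigma^2=\sum_lc_l^2\sigma_{x_l}^2 .
\]
Fix a real even Schwartz function $\rho$ with $\hat\rho=1$ on $[-1,1]$ and $\hat\rho=0$ outside $[-2,2]$. Write $\rho_T(u)=T\rho(Tu)$. Choose $T=T_n\to\infty$ so slowly that $Tb^{1/2}\to0$ and $T^7\eta_n\to0$. Put $H^{\rm lo}=H*\rho_T$ and $H^{\rm hi}=H-H^{\rm lo}$. Then
\begin{equation}\label{eq:split}
\sum_lc_lW_n(x_l)=\Sigma y_n+\Sigma z_n,\qquad y_n=N^{-1/2}\overline{H^{\rm hi}},\quad z_n=N^{-1/2}\overline{H^{\rm lo}} .
\end{equation}
The Fourier transform of $H^{\rm hi}$ vanishes on $[-T,T]$. The functions $H$, $H^{\rm hi}$ and $H^{\rm lo}$ have $L^1$ norms $O(b^{1/2})$ and $L^2$ norms $O(1)$. Also $\sup|H|\le Cb^{-1/2}$ and $\sup|H^{\rm lo}|\le CTb^{1/2}$.

\begin{Prop}\label{prop:hi}
We have $\E(\Sigma y_n)^2\le C+o(1+\kappa_n)$. If $\kappa_n$ is bounded, then $y_n$ and $z_n$ satisfy the assumptions of Theorem~\ref{thm:sep} under $\Pb'$.
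\end{Prop}

\begin{Prop}\label{prop:lo}
We have $\|\Sigma z_n-\sum_lc_lR_n(x_l)\|_2=o\big((1+\kappa_n)^{1/2}\big)$.
\end{Prop}

\begin{proof}[Proof of Proposition~\ref{prop:hi}]
The first claim follows from \eqref{eq:var}. Let $\kappa_n$ be bounded, so that $D^2=O(N/b)$. By Lemma~\ref{lem:key}, the expectation in (C) is $O(1)$ for $l=0$ and $O(1/T)$ for $l\ge1$.

Since $\Pb'\le2\Pb$, we may check (A) and (B) under $\Pb$. Put $w_i=N^{-1/2}H(X_i)$ for $i\in\Lambda$. We have the deterministic bound $|z_n|_2+|y_n-w|_2\le CTb^{1/2}\to0$, so it suffices to consider $w$ in place of $y_n$.

First, $|w|_\infty\le C(Nb)^{-1/2}\to0$. For $j\ne0$, Lemma~\ref{lem:dens}(ii) gives $\E\sum_i|w_iw_{i+j}|\le C\|H\|_{L^1}^2\to0$. Next, $\E|w|_2^2=\int H^2p\to\sigma^2$. Indeed, $p$ is bounded and continuous, and the cross terms vanish because $\int|K(u)K(u+v)|\dd u\to0$ as $|v|\to\infty$. By \eqref{eq:var} with $g=H^2$ and with $T$ replaced by $0$,
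\[
\Var|w|_2^2\le CN^{-2}(N/b+D^2)\to0 .
\]
This proves (B).

For (A), fix $k$, and let $m$ be as in Lemma~\ref{lem:dens}(ii) for tuples of length at most $k$. Split $\Lambda$ into its $(m+1)^d$ residue classes modulo $m+1$. Distinct sites of one class $\Lambda'$ are $m$-separated. Grouping terms by the number $j$ of distinct sites gives
\[
\E\Big(\sum_{i\in\Lambda'}w_i^2\Big)^k\le C\sum_{j=1}^k\|H\|_{L^2}^{2j}(Nb)^{-(k-j)}\le C .
\]
Minkowski's inequality over the classes gives (A).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lo}]
By Fourier inversion,
\[
\Sigma z_n=\Big(\frac bN\Big)^{1/2}\sum_l\frac{c_l}{2\pi}\int e^{-\ii tx_l}\hat K(-bt)\hat\rho(t/T)\,\Sigma Y(t)\dd t .
\]
Replace $\Sigma Y(t)$ by $\ii t\varphi(t)S_n-t^2\varphi(t)Q_n$. By Lemma~\ref{lem:red}, the error in $L^2$ is at most $C\eta_nT^7(b/N)^{1/2}D=o((1+\kappa_n)^{1/2})$. The factor $\hat K(-bt)\hat\rho(t/T)$ tends to one boundedly, and
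\[
\frac1{2\pi}\int e^{-\ii tx}\,\ii t\varphi(t)\dd t=-p'(x),\qquad-\frac1{2\pi}\int e^{-\ii tx}t^2\varphi(t)\dd t=p''(x).
\]
The claim follows by dominated convergence, since $\|S_n\|_2\le D$ and $\|Q_n\|_2\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Take $L=1$ and $c_1=1$ in \eqref{eq:split}. Part (ii) follows from the $L^2$ bounds in the two propositions. In part (i), Proposition~\ref{prop:lo} gives
\[
(W_n(x)-R_n(x),R_n(x))=(\Sigma y_n,\Sigma z_n)+o_{\Pb}(1).
\]
Weak limits are the same under $\Pb$ and $\Pb'$. Every subsequential limit of $R_n(x)$ has a finite exponential moment: pass to a further subsequence on which $\|R_n(x)\|_2$ converges, and use Lemma~\ref{lem:poly} if the limit is positive. Now apply Proposition~\ref{prop:hi} and Theorem~\ref{thm:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $\kappa_n\to0$. Then $\Sigma z_n\to0$ in $L^2$, by Proposition~\ref{prop:lo} and Lemma~\ref{lem:poly}. Also $\Sigma y_n\Rightarrow\calN(0,\sigma^2)$, by Proposition~\ref{prop:hi} and Theorem~\ref{thm:sep}. The Cram\'er--Wold device gives (i).

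If $\kappa_n\not\to0$, pass to a subsequence with $\kappa_n\to\kappa\in(0,\infty]$. There are points with $p'(x)p''(x)\ne0$, since otherwise $(p')^2$ would be constant, which is impossible for a smooth density. At such a point, $\E R_n(x)^2\asymp\kappa_n$. If $\kappa=\infty$, Theorem~\ref{thm:2}(ii) and Lemma~\ref{lem:poly} show that $W_n(x)/\|R_n(x)\|_2$ has a nondegenerate subsequential limit. So $W_n(x)$ is not tight. If $\kappa<\infty$, Theorem~\ref{thm:2}(i) and Lemma~\ref{lem:poly} give a subsequential limit $G+Z$ of $W_n(x)$ with independent summands, $\Var G=\sigma_x^2$ and $\Var Z>0$. In both cases \eqref{eq:AN} fails.

Finally, suppose that only finitely many $a_k$ are nonzero. The field then has a finite range of dependence, so $V=O(N)$ and $\kappa_n\to0$. Apply Theorem~\ref{thm:sep} under $\Pb$, with $y_n=N^{-1/2}\bar H$ and $z_n=0$. For large $m$ the expectations in (C) vanish by independence. Assumptions (A) and (B) are checked as in Proposition~\ref{prop:hi}, since \eqref{eq:var} now holds without its last term. This gives (i).
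\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
A Lipschitz density is bounded. For $0<|u|\le1$, split the integral in \eqref{eq:mod} at $|z|=1+|u|^{-1/3}$. The Lipschitz bound on the inner part and Chebyshev's inequality on the outer part give \eqref{eq:mod} with $\delta=2/3$.

(i) The convolution of two bounded densities is bounded and continuous, and further convolutions preserve both properties. Taking $u=\pi/t$ in \eqref{eq:mod} gives $|\E e^{\ii t\eps_0}|\le C|t|^{-\delta}$. Each nonzero coefficient contributes one such factor to $\varphi$.

(ii) The unit vectors $(a_{-s})_s$ and $(a_{j-s})_s$ are not proportional, since otherwise $|a_k|$ would be periodic with period $j$. So they have a nonzero $2\times2$ minor. Condition on all innovations except the two corresponding ones. Then $(X_0,X_j)$ is an affine image, with a fixed invertible linear part, of a pair with bounded density.

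For $k$ sites, fix $j$ with $a_j\ne0$ and use the innovations at $i_1-j,\dots,i_k-j$ in the same way. The matrix $(a_{i_l-i_{l'}+j})_{l,l'}$ tends to $a_j$ times the identity as $m\to\infty$, uniformly over $m$-separated sites.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond2}]
Consider the seminorm $\mathcal M(c)=\big(\sum_s(\sum_{i\in\Lambda}c_{i-s})^2\big)^{1/2}$. It satisfies $\mathcal M(c)\le N^{1/2}\sum|c_k|$ and $\mathcal M(a)^2\le V$. With $\omega_k=\|\psi(a_k\eps_0)\|_2$, Minkowski's inequality gives $\Theta\le\mathcal M(\omega)^2$.

In case (a), $\psi(u)\le|u|^{\alpha/2}$, so $\omega$ is summable and $\Theta=O(N)$. In case (b), note that $\|\psi(u\eps_0)\|_2=o(|u|)$ as $u\to0$, by dominated convergence. For each $\eta>0$ we thus have $\omega_k\le\eta a_k$ for all but finitely many $k$. Hence $\Theta^{1/2}\le\eta V^{1/2}+C_\eta N^{1/2}$, which gives Condition~\ref{cond:2}.

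For the last claim, $\omega_k\le|a_k|$ and $V\le2\sum_{i,j\in\Lambda}|r_{i-j}|$ give $\Theta+V\le3\mathcal M(|a|)^2$. So it suffices to prove $\mathcal M(|a|)\le CN^{1/2}\Delta_n$. Let $2^h\le n<2^{h+1}$. Partition the nonnegative integers into $I_j=[2^j-1,2^{j+1}-1)$ for $0\le j<h$, and $I_h=[2^h-1,\infty)$. For $B=I_{j_1}\times\dots\times I_{j_d}$, each inner sum in $\mathcal M(|a|\ind_B)$ has at most $\prod_l2^{j_l+1}$ nonzero terms. By Cauchy--Schwarz,
\[
\mathcal M(|a|\ind_B)\le CN^{1/2}\,2^{(j_1+\dots+j_d)/2}A_{(2^{j_1}-1,\dots,2^{j_d}-1)} .
\]
Since $A$ is nonincreasing in each coordinate, the right side is at most $CN^{1/2}$ times the part of $\Delta_n$ with $k\in\prod_l(2^{j_l-1},2^{j_l}]$. Summing over $B$ finishes the proof.
\end{proof}

Lemmas~\ref{lem:key} and~\ref{lem:red} rest on bounds at a single frequency. For a function $Z$ of the innovations, let $\E_s$ and $\Var_s$ denote mean and variance with respect to $\eps_s$ alone. Let $Z^{s,z}$ be the value of $Z$ when $\eps_s$ is replaced by $z$. Put $L_s(t)=\sum_{j\in\Lambda}a_{j-s}e^{\ii tX_j}$.

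\begin{Lem}\label{lem:mom}
Let $t\in\R$ and $\tau=1+|t|$. Then
\begin{equation}\label{eq:L2}
\E|\Sigma Y(t)|^2+\sum_s\big(\E|L_s(t)|^2+\E\Var_s\Sigma Y(t)\big)\le C\tau^8D^2 .
\end{equation}
This bound requires only $\sum a_k^2\le1$ and $N+V+\Theta\le CD^2$. Moreover, for each $q<\infty$,
\begin{equation}\label{eq:Lq}
\|\Sigma Y(t)\|_q'\le C\tau^4D .
\end{equation}
\end{Lem}

\begin{proof}
Write $e_j=e^{\ii tX_j}$ and $Y_j=e_j-\varphi(t)$. Sums over $i$ and $j$ run over $\Lambda$. We use the elementary bounds
\[
|e^{\ii u}-1-\ii u|\le2\psi(u),\qquad|e^{\ii u}-1|^2\le2\psi(u),\qquad\psi(tu)\le\tau^2\psi(u).
\]

\emph{Step 1: changing one innovation.}
Let $\eps^*$ be an independent copy of $\eps$, and put $\partial_sZ=Z^{s,\eps_s^*}-Z^{s,0}$. Then $\partial_se_j=e_je^{-\ii ta_{j-s}\eps_s}(e^{\ii ta_{j-s}\eps_s^*}-1)$, so
\begin{equation}\label{eq:taylor}
|\partial_se_j-\ii t\eps_s^*a_{j-s}e_j|\le2\tau^2\gamma_{js},\qquad\gamma_{js}:=\psi(a_{j-s}\eps_s^*)+a_{j-s}^2|\eps_s\eps_s^*| .
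\end{equation}
Let $u=(u_j)$ be vectors in a complex Hilbert space, with Gram matrix $\Gamma$. Put $\chi_s(u)=\sum_{i,j}|\Gamma_{ij}|\,\E\gamma_{is}\gamma_{js}$. Since $\|\gamma_{js}\|_2\le2|a_{j-s}|$, the numbers $\sum_s\E\gamma_{is}\gamma_{js}$ lie in $[0,4]$. Their sum over $i,j$ is at most $2\Theta+2\sum_s\bar a_{s,s}^2\le2\Theta+2N$. Hence the sum of their squares is at most $CD^2$. With $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm, we get
\begin{equation}\label{eq:chi}
\sum_s\chi_s(u)\le C\min\big\{D\|\Gamma\|_{\HS},\ (N+\Theta)\max_{i,j}|\Gamma_{ij}|\big\}.
\end{equation}
Let $Z_u=\sum_jY_ju_j$. The variance $\Var_sZ_u$ is at most the mean of $|\partial_sZ_u|^2$ over $(\eps_s,\eps_s^*)$. So \eqref{eq:taylor} yields
\begin{equation}\label{eq:vars}
\Var_sZ_u\le C\tau^4\Big(\E_s\Big|\sum_ja_{j-s}e_ju_j\Big|^2+\chi_s(u)\Big).
\end{equation}
The same holds under $\Pb'$, with $\Var_s'$ and $\E_s'$ and the same $\chi_s(u)$, because each marginal of $\Pb'$ is at most twice the original one. Also, deterministically,
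\begin{equation}\label{eq:det}
\sum_s\Big|\sum_ja_{j-s}e_ju_j\Big|^2\le\sum_{i,j}|\Gamma_{ij}r_{i-j}|\le CD\|\Gamma\|_{\HS}.
\end{equation}

\emph{Step 2: second moments.}
The Efron--Stein inequality $\E|Z-\E Z|^2\le\sum_s\E\Var_sZ$ holds for Hilbert space valued $Z$. With \eqref{eq:chi}--\eqref{eq:det} it gives
\begin{equation}\label{eq:Zu2}
\|Z_u\|_2\le C\tau^2(D\|\Gamma\|_{\HS})^{1/2}.
\end{equation}
The vectors $v_j=(a_{j-s})_s\in\ell^2(\Zd)$ have Gram matrix $(r_{i-j})$, and
\begin{equation}\label{eq:Ls}
\Big(\sum_s|L_s(t)|^2\Big)^{1/2}=\Big|\sum_je_jv_j\Big|\le|Z_v|+V^{1/2}.
\end{equation}
Thus $\sum_s\E|L_s(t)|^2\le C\tau^4D^2$. Now take the scalars $u_j=1$ in \eqref{eq:vars}, and use the second bound in \eqref{eq:chi}. This bounds $\sum_s\E\Var_s\Sigma Y(t)$, and Efron--Stein completes \eqref{eq:L2}.

\emph{Step 3: higher moments.}
We may assume $q\ge4$. We use two inequalities of Burkholder~\cite[Theorem 21.1 and Lemma 16.1]{Bu}. For martingale differences $d_s$ and arbitrary nonnegative variables $\xi_s$,
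\begin{gather*}
\Big\|\sum d_s\Big\|_q\le C\Big\|\sum\E(|d_s|^2\mid\mathcal F_{s-1})\Big\|_{q/2}^{1/2}+C\big\|\sup|d_s|\big\|_q,\\
\Big\|\sum\E(\xi_s\mid\mathcal F_{s-1})\Big\|_{q/2}\le C\Big\|\sum\xi_s\Big\|_{q/2}.
\end{gather*}
Enumerate $\Zd$ and reveal the innovations one at a time. A bounded scalar function $Z$ has martingale differences $d_s=\E'(Z-\E_s'Z\mid\mathcal F_s)$. If $\Var_s'Z\le\E_s'\xi_s$ for all $s$, it follows that
\begin{equation}\label{eq:burk}
\|Z-\E'Z\|_q'\le C\Big(\Big\|\sum_s\xi_s\Big\|_{q/2}'\Big)^{1/2}+C\min\Big\{\sup_s\|Z-Z^{s,0}\|_\infty',\Big(\sum_s\E'|Z-Z^{s,0}|^q\Big)^{1/q}\Big\}.
\end{equation}
Put $w_j(z)=e^{\ii ta_{j-s}z}-1$. Then $|w(z)|_2^2\le2\tau^2\theta_s(z)$. In particular, on $\Omega_s$,
\begin{equation}\label{eq:jump}
|e-e^{s,0}|_2=|w(\eps_s)|_2\le\tau(2D)^{1/2}.
\end{equation}

First apply \eqref{eq:burk} to $Z=|Z_u|$, noting that $\Var_s'|Z_u|\le\Var_s'Z_u$. The first term is controlled by \eqref{eq:chi}--\eqref{eq:det}. By \eqref{eq:jump}, $|Z-Z^{s,0}|\le\tau(2D\|\Gamma\|_{\HS})^{1/2}$. The mean $\E'Z\le2\E Z$ is controlled by \eqref{eq:Zu2}. Hence
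\begin{equation}\label{eq:Zuq}
\|Z_u\|_q'\le C\tau^2(D\|\Gamma\|_{\HS})^{1/2}.
\end{equation}

Next apply \eqref{eq:burk} to $Z=\Sigma Y(t)$, with $\xi_s=C\tau^4(|L_s(t)|^2+\chi_s(1))$. By \eqref{eq:chi}, \eqref{eq:Ls} and \eqref{eq:Zuq}, the first term is at most $C\tau^4D$. For the second, $Z-Z^{s,0}=\sum_jw_j(\eps_s)e_j^{s,0}$, and $e^{s,0}$ is independent of $\eps_s$. For fixed $z$ write
\[
\sum_jw_j(z)e_j^{s,0}=\varphi(t)\sum_jw_j(z)+\sum_jw_j(z)Y_j+\sum_jw_j(z)(e_j^{s,0}-e_j).
\]
Bound the first sum by Taylor's formula and the third by \eqref{eq:jump}. Bound the second by \eqref{eq:Zuq} with the scalars $u_j=w_j(z)$, for which $\|\Gamma\|_{\HS}=|w(z)|_2^2$. This gives
\[
\Big\|\sum_jw_j(z)e_j^{s,0}\Big\|_q'\le C\tau^3\big(|\bar a_sz|+\theta_s(z)+(D\theta_s(z))^{1/2}\big).
\]
If $|\bar a_sz|+\theta_s(z)\le D$, the $q$th power of the right side is at most $C\tau^{3q}D^{q-2}(\bar a_s^2z^2+\theta_s(z)^2)$. Integrating over $z$ and summing over $s$, we get $\sum_s\E'|Z-Z^{s,0}|^q\le C\tau^{3q}D^q$. Finally, $|\E'Z|\le2\|Z\|_2\le C\tau^4D$. This proves \eqref{eq:Lq}.
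\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Choose a finite set $J\subset\{j:a_j\ne0\}$ with $\delta|J|\ge4(5k+1)$, and put $a_*=\min_{j\in J}|a_j|$. Choose $m$ so that
\begin{equation}\label{eq:m}
|a_{j+j'}|\le a_*/(4k)\qquad\text{for }j\in J,\ |j'|>m .
\end{equation}
Using finitely many innovations to make a joint characteristic function decay is an idea of Giraitis, Koul and Surgailis~\cite{GKS}. Here we must obtain that decay while keeping the cancellation in the sum over sites. We shall prove that $M(t)=\E'U_m(Y(t_1),\dots,Y(t_k))$ satisfies
\begin{equation}\label{eq:M}
|M(t)|\le CD^k\tau^{-k-1},\qquad\tau=1+\max_l|t_l| .
\end{equation}

This implies the lemma. Indeed, $M$ is the characteristic function of a finite signed measure on $\R^k$, namely the sum over separated sites of $\E'\bigotimes_l(\delta_{X_{i_l}}-p(u)\dd u)$. By \eqref{eq:M}, $M$ is integrable, so Fourier inversion gives
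\[
\E'U_m(\bar g_1,\dots,\bar g_k)=(2\pi)^{-k}\int M(t)\prod_l\hat g_l(t_l)\dd t .
\]
It remains to use $|\hat g_l|\le\|g_l\|_{L^1}$ and $\int_{|t_1|\ge T}\tau^{-k-1}\dd t\le C/(1+T)$.

To prove \eqref{eq:M}, assume by symmetry that $|t_1|=\max_l|t_l|$. Since $|Y(t_l)|_2\le2N^{1/2}$, Lemma~\ref{lem:mom} shows that $\Xi=1+\sum_l[Y(t_l)]$ satisfies
\begin{equation}\label{eq:Xi}
\|\Xi\|_q'\le C\tau^4D,\qquad q<\infty .
\end{equation}
With \eqref{eq:U}, this settles the case $|t_1|\le1$. Assume from now on that $|t_1|>1$.

Let $F=U_m(Y(t_2),\dots,Y(t_k))$. Let $F_i$ be the same form after all coordinates within distance $m$ of $i$ are set to zero. For $k=1$ put $F=F_i=1$. Then
\[
M(t)=\sum_{i\in\Lambda}\E'\big[(e^{\ii t_1X_i}-\varphi(t_1))F_i\big].
\]

\emph{Step 1: integrating out the innovations on $J_i=i-J$.}
Under $\Pb'$, the density $p_s$ of $\eps_s$ is $p_\eps/(1-\pi_s)$ restricted to an interval. By \eqref{eq:mod}, for $u>0$,
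\[
\int_z^{z+u}p_\eps=\int_{-\infty}^z\big(p_\eps(v+u)-p_\eps(v)\big)\dd v\le c_0u^\delta .
\]
So $p_s$ satisfies \eqref{eq:mod} with constant $6c_0$.

Put $\lambda=a_*|t_1|/4$ and fix $i$. For $s\in J_i$ put $\omega_s=t_1a_{i-s}$, so that $|\omega_s|\ge4\lambda$. Let $\mu_s$ be the convolution of $\rho_\lambda$ with $z\mapsto e^{\ii\omega_sz}p_s(z)$. Since $\hat\rho=1$ on $[-1,1]$,
\begin{equation}\label{eq:band}
\int e^{\ii vz}\mu_s(z)\dd z=\int e^{\ii vz}e^{\ii\omega_sz}p_s(z)\dd z\qquad\text{for }|v|\le\lambda .
\end{equation}
Since $\hat\rho(\omega_s/\lambda)=0$, we also have
\[
\mu_s(z)=e^{\ii\omega_sz}\int\rho_\lambda(u)e^{-\ii\omega_su}\big(p_s(z-u)-p_s(z)\big)\dd u,
\]
and therefore $\|\mu_s\|_{L^1}\le C\tau^{-\delta}$.

Enlarge the probability space by independent variables $\eps_s^*$ with density $p_s$ and $\zeta_s$ with density $|\rho|/\|\rho\|_{L^1}$. Let $\nu_s$ be the density of $\xi_s=\eps_s^*+\zeta_s/\lambda$. Then $|\mu_s|\le\|\rho\|_{L^1}\nu_s$. The weight
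\[
h_i=\prod_{s\in J_i}\frac{\mu_s(\xi_s)}{\nu_s(\xi_s)}
\]
is independent of $\eps$, is bounded by $C$, and has $\E'|h_i|\le C\tau^{-\delta|J|}$. Hence
\begin{equation}\label{eq:h}
\|h_i\|_4'\le C\tau^{-\delta|J|/4}.
\end{equation}

A superscript $(i)$ will mean that $\eps_s$ is replaced by $\xi_s$ for all $s\in J_i$. Put $\tilde X_i=\sum_{j\notin J}a_j\eps_{i-j}$. Fix the innovations outside $J_i$. By \eqref{eq:m}, $F_i$ is then a trigonometric polynomial in $(\eps_s)_{s\in J_i}$ with all frequencies in $[-\lambda,\lambda]^{J_i}$. So \eqref{eq:band} gives the exact identity
\[
\E'\big[e^{\ii t_1X_i}F_i\big]=\E'\big[e^{\ii t_1\tilde X_i}h_iF_i^{(i)}\big].
\]
Define
\[
\beta_i=\E'h_i=\prod_{s\in J_i}\E'e^{\ii\omega_s\eps_s},\qquad\beta=\prod_{j\in J}\E e^{\ii t_1a_j\eps_0},\qquad\tilde Y_i=e^{\ii t_1\tilde X_i}-\E e^{\ii t_1\tilde X_i}.
\]
Since $\varphi(t_1)=\beta\,\E e^{\ii t_1\tilde X_i}$, we obtain
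\begin{equation}\label{eq:four}
\begin{split}
M(t)={}&\sum_i\E'\big[e^{\ii t_1\tilde X_i}h_i(F_i^{(i)}-F)\big]-\varphi(t_1)\sum_i\E'(F_i-F)\\
&+\sum_i(\beta_i-\beta)\E'\big[e^{\ii t_1\tilde X_i}F\big]+\beta\,\E'\big[F\,\Sigma\tilde Y\big].
\end{split}
\end{equation}

\emph{Step 2: the first two terms.}
They vanish for $k=1$, so let $k\ge2$. Put $\Upsilon_i=\sum_l[Y^{(i)}(t_l)-Y(t_l)]$. The vector removed from $Y(t_l)$ in the definition of $F_i$ has $[\,\cdot\,]$ norm at most $C$. By multilinearity and \eqref{eq:U},
\begin{equation}\label{eq:F}
|F_i-F|\le C\,\Xi^{k-2},\qquad|F_i^{(i)}-F|\le C(1+\Upsilon_i)(\Xi+\Xi^{(i)})^{k-2}.
\end{equation}
We pass from $\eps$ to $\eps^{(i)}$ in two stages.

First replace $\eps_s$ by $\eps_s^*$, one site of $J_i$ at a time. Each replacement preserves the law of the innovations. It changes $Y(t_l)$ by at most $\tau|\eps_s-\eps_s^*|$ in $\ell^2$. It changes $\Sigma Y(t_l)$ by at most $C(\E\Var_s\Sigma Y(t_l))^{1/2}$ in $L^2(\Pb')$, because $\Pb'\le2\Pb$ and $p_s\le2p_\eps$.

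Then add $\zeta_s/\lambda$ at the sites of $J_i$. Write $\zeta=\sum_{s\in J_i}|\zeta_s|$, which has all moments. Since $|t_l|/\lambda\le C$, this changes $Y(t_l)$ by at most $C\zeta$ in $\ell^2$, and so changes $\Xi$ by at most $CN^{1/2}\zeta$. Thus $\Xi^{(i)}$ also satisfies \eqref{eq:Xi}. By Taylor's formula and $\sum_ja_j^2=1$, the change in $\Sigma Y(t_l)$ is at most
\[
C\zeta\sum_{s\in J_i}|L_s(t_l)|+C\zeta^2 ,
\]
where $L_s(t_l)$ is evaluated before the addition and is independent of $\zeta$.

Together the two stages give
\[
\|\Upsilon_i\|_2'\le C\tau+C\sum_l\sum_{s\in J_i}\big(\E|L_s(t_l)|^2+\E\Var_s\Sigma Y(t_l)\big)^{1/2}.
\]
Each $s$ belongs to at most $|J|$ of the sets $J_i$. By Cauchy--Schwarz and \eqref{eq:L2},
\[
\sum_{i\in\Lambda}\|1+\Upsilon_i\|_2'\le C\tau N+CN^{1/2}\tau^4D\le C\tau^4D^2 .
\]
Now use \eqref{eq:h}, \eqref{eq:F} and H\"older's inequality with exponents $4,2,4$. The first term of \eqref{eq:four} is at most $C\tau^{4k-\delta|J|/4}D^k$ in absolute value. Since $|\varphi(t_1)|\le|\beta|\le C\tau^{-\delta|J|}$, the second is at most $C\tau^{-\delta|J|}N(\tau^4D)^{k-2}$.

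\emph{Step 3: the last two terms.}
Every factor of $\beta_i$ and of $\beta$ is $O(\tau^{-\delta})$, and corresponding factors differ by at most $2\pi_s$. Hence $\sum_i|\beta_i-\beta|\le C\tau^{-\delta(|J|-1)}$. As $|F|\le C\Xi^{k-1}$, the third term is at most $C\tau^{-\delta(|J|-1)}(\tau^4D)^{k-1}$.

For the fourth term we apply \eqref{eq:L2} to the linear field $\tilde X$, whose quantities we mark with a tilde. Clearly $\tilde\Theta\le\Theta$ and $\|\tilde S_n-S_n\|_2\le CN^{1/2}$. Also
\[
|r_i-\tilde r_i|\le\sum_{j\in J}|a_j|\big(|a_{j+i}|+|a_{j-i}|\big),
\]
which is square summable in $i$. Thus $\tilde V\le C(V+N)$, and $\|\Sigma\tilde Y\|_2'\le2\|\Sigma\tilde Y\|_2\le C\tau^4D$. The fourth term is therefore at most $C\tau^{-\delta|J|}(\tau^4D)^k$.

All four terms are $O(\tau^{4k-\delta|J|/4}D^k)$, and \eqref{eq:M} follows from the choice of $J$.

For $k=2$, the argument needs no moment of $\Xi$ beyond the second, and that is supplied under $\Pb$ by \eqref{eq:L2}. So the same proof, with $p_s=p_\eps$ and $\pi_s=0$, gives the last claim of the lemma.
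\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
We keep the notation of the proof of Lemma~\ref{lem:mom} and write $\varphi=\varphi(t)$. Define
\begin{align*}
Z_0&=\Sigma Y(t)-\ii t\varphi S_n+t^2\varphi Q_n,&Z_1&=\sum_j(Y_j-\ii t\varphi X_j)v_j,\\
Z_2&=\sum_jY_jv_j^{\otimes2},&Z_3&=\sum_je_jv_j^{\otimes3}.
\end{align*}
The first three have mean zero. We have $\partial_sX_j=a_{j-s}\eps_s^*$ and $\partial_sQ_n=\eps_s^*\sum_ja_{j-s}(X_j-a_{j-s}\eps_s)$. With \eqref{eq:taylor} this gives, for $l=0,1,2$,
\[
\partial_sZ_l=\ii t\eps_s^*Z_{l+1}(s)+\sum_j\varrho_{ljs}\,v_j^{\otimes l},\qquad|\varrho_{ljs}|\le3\tau^2\gamma_{js}.
\]
Here $Z_{l+1}(s)$ is obtained from $Z_{l+1}$ by replacing the last factor $v_j$ by its coordinate $a_{j-s}$, so that $\sum_s|Z_{l+1}(s)|^2=|Z_{l+1}|^2$. By Efron--Stein and the second bound in \eqref{eq:chi},
\[
\E|Z_l|^2\le\sum_s\E|\partial_sZ_l|^2\le C\tau^4\big(\E|Z_{l+1}|^2+N+\Theta\big).
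\]
Since $|Z_3|^2\le\sum_{i,j}|r_{i-j}|^3$, three applications give
\[
\E|Z_0|^2\le C\tau^{12}\Big(\sum_{i,j\in\Lambda}|r_{i-j}|^3+N+\Theta\Big).
\]
Because $r_j\to0$, the sum is at most $\eta V+C_\eta N$ for every $\eta>0$. So the bracket is $o(D^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The variables $S_n$ and $Q_n$ are orthogonal. We have $\sum_{s,s'}\bar a_{s,s'}^2=\sum_{i,j\in\Lambda}r_{i-j}^2$ and $\sum_s\bar a_{s,s}^2\le N$. This gives the formula for $\E R_n(x)^2$.

The normalized variable $P_n=R_n(x)/\|R_n(x)\|_2$ is a multilinear polynomial of degree at most two in the innovations. The influence of a site is the sum of the squared coefficients of the monomials containing it. Since $\bar a_s^2\le N$ and
\[
\sum_{s'}\bar a_{s,s'}^2=\sum_{i,j\in\Lambda}a_{i-s}a_{j-s}r_{i-j}\le N,
\]
all influences of $P_n$ are $O(b)$ along the given subsequence.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz~\cite[Theorem 2.1]{MOO}. Consider a multilinear polynomial of degree at most two, with variance one and influences at most $\iota$. Let its inputs be finitely many independent standardized variables with third absolute moments at most $B$. The principle states that replacing the inputs by independent standard normal variables changes the distribution function by at most $C_B\iota^{1/16}$.

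Keeping finitely many variables and renormalizing changes $P_n$ arbitrarily little in $L^2$. Next replace each $\eps_s$ by a standardized bounded truncation, whose correlation $\varrho$ with $\eps_s$ is as close to one as we please. This changes $P_n$ by at most $(2-2\varrho^2)^{1/2}$ in $L^2$. Apply the invariance principle, let $n\to\infty$, and then let $\varrho\to1$. It follows that $P_n$ has the same subsequential limits as the corresponding polynomial with Gaussian inputs. By Gaussian hypercontractivity, the latter has $L^q$ norm at most $q-1$ for all $q\ge2$. Every limit therefore has variance one and a finite exponential moment.
\end{proof}

\end{document}
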